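# Near-Optimal MAP Inference via the $\ell_2$-Sphere Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Shen, Zhang and Ghanem rewrote MAP inference as a linear program with one $\ell_2$-sphere constraint (LS-LP). Their main theorem states that a perturbed ADMM converges to an $\epsilon$-KKT point, at a rate that depends on an unspecified Kurdyka–Łojasiewicz exponent. We show that every labeling is a KKT point of LS-LP, and that their iteration can stay far from feasibility. We then add noise and variable fixing to the iteration and prove a guarantee on the objective value. On every factor graph, the new algorithm stops at an exact KKT point after an explicit polynomial number of iterations. For a bounded number of states, its output is within $O(\epsilon+\sqrt\eta)\,W$ of the MAP value with high probability. Here $W$ is the total interaction weight, and $\eta$ is the fraction of it that fails to be supermodular under the best ordering of the states. The algorithm knows neither $\eta$ nor the ordering. Factors may have any order, and unary potentials are arbitrary. Improving the order $\sqrt\eta$ is Unique-Games-hard.

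## 1 Introduction

MAP inference asks for the most probable labeling of a graphical model. Its standard linear programming (LP) relaxation decomposes over the factors, but may have fractional solutions. Wu et al. [1] removed these by intersecting the local polytope with a sphere, and solved the resulting problem, LS-LP, by a perturbed alternating direction method of multipliers (ADMM). Their main result [1, Theorem 2] asserts convergence to an $\epsilon$-KKT point. Its iteration bound depends on a Kurdyka–Łojasiewicz (KL) exponent and on constants that are not determined.

Their experiments suggest that more is true. On grid models where the LP solution is uniform, the method finds good labelings. Stationarity cannot explain this, because even the worst labeling is an exact KKT point (Proposition 1). A substantial strengthening of the theorem therefore has to control the objective value.

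We prove such a strengthening for a modified algorithm. It uses the same three kinds of sub-problem: a projection onto a sphere, one convex quadratic program per factor, and an average per variable. The perturbation, a technical device in [1], is essential here. It smooths the LP objective so that the smoothed objective has small curvature in certain directions that push the marginals towards integrality. In these directions the negative curvature of the sphere penalty dominates, and a little noise lets the iteration exploit it.

Our contributions are as follows. **1)** We show that the KKT conditions of LS-LP express only feasibility, and that the algorithm of [1] need not approach feasibility. **2)** We give an algorithm that terminates at an exact KKT point, with an explicit iteration bound and a bound on the gap to the global optimum. **3)** We show that this gap has the best possible dependence on $\eta$ under the Unique Games Conjecture.

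## 2 Related Work

LS-LP combines the sphere constraint of $\ell_p$-Box ADMM [2] with the factor decomposition of AD3 [3]. The theory of nonconvex ADMM has advanced considerably since [1]. Lin et al. [4] and Si et al. [5] reach $\epsilon$-KKT points in $O(\epsilon^{-2})$ iterations under regularity conditions. Chen, Pan and Qi [6] prove the sharp KL exponent $3/4$ for piecewise linear-quadratic functions on a sphere. Exact penalties [7] and tight nonconvex relaxations [8] lead to integer solutions. These convergence results concern stationarity, which for LS-LP does not distinguish between labelings.

Guarantees on the value are known for other algorithms. Schlesinger [9] solves exactly the pairwise models whose costs become submodular after the states are permuted, which is the case $\eta=0$. For Max-Cut, an error of order $\sqrt\eta$ is attained by semidefinite programming [10] and by Trevisan's recursive spectral algorithm [11]. This order is optimal under the Unique Games Conjecture [12]. We do not improve these Max-Cut bounds. We attain the same order from the sub-problems of LS-LP, for models with many states and high-order factors. We know of no earlier bound of this kind for an LS-LP algorithm.

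Several ideas are borrowed. Fixing part of the variables and summing the losses over shrinking volumes follows [11]. Early fixing was used to accelerate $\ell_p$-Box ADMM in [13]. Noise is a standard way to leave saddle points [14], but the usual analysis needs a Lipschitz Hessian, which our objective lacks. We use instead the Fisher information bound of Balasubramanian et al. [15]. The principle that a Markov chain can solve an optimization problem without mixing is developed by Liu et al. [16].

## 3 Background

### 3.1 Factor Graph and LP Relaxation

Let $G=(V,F,E)$ be a factor graph with neighborhoods $\mathcal N_i$ and $\mathcal N_\alpha$, in which every variable belongs to a factor. Variable $i$ has state set $\mathcal X_i$, with $|\mathcal X_i|\le r$ and $r\ge2$. Put $n=\sum_i|\mathcal X_i|$. Given finite log potentials, a labeling $g$ has value
$$\theta(g)=\sum_{i\in V}\theta_i(g_i)+\sum_{\alpha\in F}\theta_\alpha(g_\alpha),\qquad \mathrm{MAP}(\theta)=\max_g\theta(g).$$
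Let $\Delta_\alpha$ be the simplex of distributions on the joint states of factor $\alpha$, and let $M_{i\alpha}$ map such a distribution to its $i$-th marginal. The LP relaxation maximizes $\theta^\top\mu$ over
$$\mathcal L_G=\{\mu:\ \mu_\alpha\in\Delta_\alpha,\ \ \mu_i=M_{i\alpha}\mu_\alpha\ \text{ for }(i,\alpha)\in E\}.$$
We write $|\cdot|$ for the Euclidean norm of a vector.

### 3.2 Supermodularity and Frustration

The *weight* of a factor is $w_\alpha=\max\theta_\alpha-\min\theta_\alpha$, and
$$W=\sum_{\alpha\in F}|\mathcal N_\alpha|\,w_\alpha .$$
The unary potentials $\theta_i$ do not enter $W$. We assume $W>0$, since the problem is otherwise trivial.

An *ordering* $\prec$ is a total order on each $\mathcal X_i$. A factor is $\prec$-supermodular if
$$\theta_\alpha(g\wedge g')+\theta_\alpha(g\vee g')\ge\theta_\alpha(g)+\theta_\alpha(g')\quad\text{for all }g,g',$$
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

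**Definition 1.** The *frustration* of the model is
$$\eta=\frac1W\min_{\prec}\sum_{\alpha\text{ not }\prec\text{-supermodular}}|\mathcal N_\alpha|\,w_\alpha\ \in[0,1].$$

For Max-Cut, an edge is supermodular exactly when its two ends have opposite orders. Thus $\eta$ is the fraction of the edge weight missed by a maximum cut.

### 3.3 Fisher Information Inequality

**Lemma 1** ([15, Theorem 2]). *Let $\Psi\in C^2(\mathbb R^d)$ have an $L$-Lipschitz gradient, and let $\pi\propto e^{-\Psi}$ be a probability density. Let $0<\tau<1/(6L)$, let $(\mathsf B_t)$ be a standard Brownian motion, and let $\nu_t$ be the law of*
$$x_t=x_{k\tau}-(t-k\tau)\nabla\Psi(x_{k\tau})+\sqrt2\,(\mathsf B_t-\mathsf B_{k\tau}),\qquad k\tau\le t\le(k+1)\tau .$$
*Then*
$$\frac1{N\tau}\int_0^{N\tau}\mathbb E_{\nu_t}\Big|\nabla\ln\frac{\nu_t}{\pi}\Big|^2dt\le\frac{2\,\mathrm{KL}(\nu_0\|\pi)}{N\tau}+8L^2d\tau ,$$
*where $\mathrm{KL}(\cdot\|\cdot)$ is the relative entropy.*

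## 4 The $\ell_2$-Sphere Linear Program

### 4.1 General Form and KKT Conditions

LS-LP adds to the relaxation the constraint $(\mu_i)_{i\in V}\in\mathcal S$, where $\mathcal S=\{\upsilon:|\upsilon-\frac12\mathbf 1|^2=n/4\}$. Its feasible points are exactly the labelings [1]. With $x=(\mu_i)$ and $y=(\upsilon,(\mu_\alpha))$, it takes the form
$$\min f(x)+h(y)\quad\text{s.t.}\quad Ax=By .$$
Here $f(x)=-\sum_i\theta_i^\top x_i$. The function $h$ is $-\sum_\alpha\theta_\alpha^\top\mu_\alpha$ plus the indicators of $\upsilon\in\mathcal S$ and $\mu_\alpha\in\Delta_\alpha$. The constraints are $x_i=\upsilon_i$ and $x_i=M_{i\alpha}\mu_\alpha$.

A KKT point satisfies, for some $\lambda$,
$$B^\top\lambda\in\partial h(y),\qquad \nabla f(x)=-A^\top\lambda,\qquad Ax=By .$$
An $\epsilon$-KKT point satisfies these conditions up to $O(\epsilon)$.

**Proposition 1.**

*(a) Every labeling is a KKT point of LS-LP.*

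*(b) There is a model on which, for all $\epsilon,\rho>0$, Algorithm 1 of [1] has a trajectory with $|Ax^k-By^k|^2\ge1/3$ for all $k\ge1$.*

*Proof.* (a) Given $g$, put $v_i=e_{g_i}-\frac12\mathbf 1$. Take $\lambda_i=-tv_i$ and $\lambda_{i\alpha}=(\theta_i+tv_i)/|\mathcal N_i|$. Then $A^\top\lambda=-\nabla f$, and $(\lambda_i)$ is normal to $\mathcal S$. For large $t$, the vector $\theta_\alpha+\sum_iM_{i\alpha}^\top\lambda_{i\alpha}$ has its largest entry at $g_\alpha$. This is the remaining condition.

(b) Take two variables with three states each, one factor joining them, and $\theta=0$. Start from uniform marginals and zero multipliers. The updates of $x$, the slack variable, the multipliers and the factor marginals are unique. The projection onto $\mathcal S$ is unique except at the center, where we choose $\upsilon=0$.

All these quantities therefore remain invariant under permutations of the states, so $M_{i\alpha}\mu_\alpha^k=\frac13\mathbf 1$. The point $\frac13\mathbf 1\in\mathbb R^6$ has distance $\sqrt6/3$ from $\mathcal S$. Hence
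$$|Ax^k-By^k|^2=|x^k-\upsilon^k|^2+|x^k-\tfrac13\mathbf 1|^2\ge\tfrac12\cdot\tfrac69=\tfrac13 .\qquad\square$$

By (b), the constant in the $O(\epsilon)$ of [1, Theorem 2] cannot in general be independent of $\epsilon$. The proof in [1] treats the limiting slack variable as bounded, but its size depends on $\epsilon$. Some change to the algorithm is thus needed for a guarantee from every starting point.

### 4.2 A Weighted Reformulation

We first absorb the unary potentials. Delete factors of weight zero, and let $\deg_i=\sum_{\alpha\in\mathcal N_i}w_\alpha$. Delete every state $a$ with $\theta_i(a)<\max\theta_i-\deg_i$. No MAP labeling uses such a state, since switching to a maximizer of $\theta_i$ would improve it. If $\deg_i=0$ or only one state remains, fix variable $i$ at a maximizer of $\theta_i$.

Regard each remaining $\theta_i$ as a factor with one variable and weight $\deg_i$. It is supermodular under every ordering. Every factor now has a *cost* $c_\alpha=\max\theta_\alpha-\theta_\alpha$ with values in $[0,w_\alpha]$, and we minimize the total cost.

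Whenever variables are fixed, we substitute their states into the factors and drop the factors with no free variable. Weights are kept, and supermodularity is preserved. The *volume* of the current problem is $D=\sum_\alpha|\mathcal N_\alpha|w_\alpha$, counting free variables only. Its initial value satisfies $D_0\le2W$.

While working on the current problem, we divide all costs and weights by $D$. The numbers $d_i=\sum_{\alpha\in\mathcal N_i}w_\alpha$ are then positive and sum to one. Define
$$\langle x,x'\rangle=\sum_id_i\,x_i^\top x_i',\qquad \|x\|^2=\langle x,x\rangle,\qquad \mathcal H=\{x:\mathbf 1^\top x_i=1\text{ for all }i\}.$$
On $\mathcal H$ we have $\|x\|^2\ge1/r$. Let $\Delta\subset\mathcal H$ be the product of the probability simplices, and let $\bar x$ be the blockwise Euclidean projection of $x$ onto $\Delta$.

We use the sphere $\|\upsilon\|=1$. A point of $\Delta$ lies on it exactly when it is integer, so the feasible set of LS-LP is unchanged. If all $d_i$ are equal, this sphere and $\mathcal S$ have the same intersection with $\mathcal H$.

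## 5 Noisy Perturbed ADMM for LS-LP

Give the constraint $x_i=M_{i\alpha}\mu_\alpha$ the penalty $w_\alpha/\epsilon$, and the constraint $x_i=\upsilon_i$ the much smaller penalty $\beta d_i$. Let $R$ be the diagonal matrix of these penalties. Following [1], we perturb the constraints by a slack variable $z$:
$$\min_{x\in\mathcal H,\,y,\,z}\ h(y)+\tfrac12z^\top R^{-1}z\quad\text{s.t.}\quad Ax+R^{-1}z=By ,$$
where $h$ now refers to the costs and the sphere of Section 4.2.

ADMM with penalty matrix $R$ takes a simple form on this problem. After each iteration, $z^k=-\lambda^k$ and $A^\top\lambda^k$ is normal to $\mathcal H$. The multiplier update then reads $2\lambda^{k+1}=\lambda^k+R(Ax^{k+1}-By^{k+1})$. From the second iteration on, the multipliers therefore cancel from both primal steps, leaving the following sub-problems.

### 5.1 Sub-Problem w.r.t. $y$

Given $x\in\mathcal H$, set $\upsilon=x/\|x\|$. In parallel over the factors, solve
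$$\varphi_\alpha(x)=\min_{\mu_\alpha\in\Delta_\alpha}\ c_\alpha^\top\mu_\alpha+\frac{w_\alpha}{2\epsilon}\sum_{i\in\mathcal N_\alpha}|x_i-M_{i\alpha}\mu_\alpha|^2. \tag{1}$$
The optimal marginals $p_{i\alpha}=M_{i\alpha}\mu_\alpha$ are unique.

### 5.2 Sub-Problem w.r.t. $x$

The exact update is the weighted average
$$\tilde x=\arg\min_{x'\in\mathcal H}\ \sum_{(i,\alpha)}\frac{w_\alpha}{\epsilon}|x'_i-p_{i\alpha}|^2+\beta\|x'-\upsilon\|^2 .$$
Define functions on $\mathcal H$ by
$$\Phi=\Phi_L+\Phi_S,\qquad \Phi_L=\sum_\alpha\varphi_\alpha,\qquad \Phi_S(x)=\frac\beta2(\|x\|-1)^2 .$$
All derivatives are taken within $\mathcal H$ with respect to $\langle\cdot,\cdot\rangle$. Then $\nabla\Phi(x)=(\epsilon^{-1}+\beta)(x-\tilde x)$. We damp the update and add noise:
$$x\leftarrow x-\gamma(\epsilon^{-1}+\beta)(x-\tilde x)+\sqrt{2\gamma T}\,\xi . \tag{2}$$
Here $\xi$ is a fresh Gaussian vector tangent to $\mathcal H$, standard with respect to $\langle\cdot,\cdot\rangle$.

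A *run* starts at $u+\sqrt T\xi$, where $u\in\Delta$ is arbitrary. It draws $t$ uniformly from $[0,N)$ and performs $\lfloor t\rfloor$ updates (2). It ends with one update in which $\gamma$ is replaced by $(t-\lfloor t\rfloor)\gamma$.

### 5.3 Fixing Variables

Variable $i$ is *decided* at $x$ if $\bar x_i(a)\ge0.55$ for some state $a$. Let $\operatorname{dec}(x)$ be the sum of $d_i$ over the decided variables. A run is *accepted* if its output satisfies
$$\|\nabla\Phi(x)\|\le\beta\quad\text{and}\quad\operatorname{dec}(x)\ge\omega .$$

> **Algorithm 1.** Input: the model and $\epsilon_0,\delta\in(0,1)$.
>
> 1. Preprocess as in Section 4.2, and set $\epsilon=\epsilon_0$.
> 2. While $D>\epsilon_0D_0$ and $K\epsilon\le1$, perform a *stage*:
>    - Make $Q$ independent runs on the current normalized problem.
>    - If some run is accepted, take the first such run and fix each decided variable at its state of largest marginal.
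>    - Otherwise, double $\epsilon$.
> 3. Give arbitrary states to the variables that are still free, and return the labeling $\hat g$.

### 5.4 Parameters and Complexity

The following parameters are set once:
$$K=10^6r^5,\qquad \omega=\frac1{100r^2},\qquad n_{\rm st}=\frac2\omega\ln\frac2{\epsilon_0},\qquad Q=\Big\lceil\frac1\omega\ln\frac{n_{\rm st}}\delta\Big\rceil .$$
Each stage uses
$$\beta=K\epsilon,\qquad T=\frac{\epsilon^3}{n^2},\qquad \gamma=\frac{\epsilon^3}{64n},\qquad N=\lceil1024\,n^3\epsilon^{-7}\rceil .$$
An *iteration* is one evaluation of $\tilde x$. As in [1], its cost is dominated by the quadratic programs (1), which we assume are solved exactly.

## 6 Convergence Analysis

**Theorem 1.** *For every factor graph, all finite potentials and every choice of the starting points $u$, Algorithm 1 has the following properties.*

*(i) It stops after $O\big(r^4n^3\epsilon_0^{-7}\ln^2\frac{r}{\epsilon_0\delta}\big)$ iterations at an exact KKT point of LS-LP. The implied constant is absolute.*

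*(ii) With probability at least $1-\delta$,*
$$\theta(\hat g)\ \ge\ \mathrm{MAP}(\theta)-Cr^7\,(\epsilon_0+\sqrt\eta)\,W,$$
*where $C$ is absolute. One may take $C=6\cdot10^{10}$.*

*(iii) Suppose the LP relaxation has a unique optimum, and that it is integer. Then, for all sufficiently small $\epsilon_0$, $\hat g$ is the MAP labeling with probability at least $1-\delta$.*

The KKT property in (i) follows from Proposition 1(a), so the substance of the theorem is (ii). The proof, given in Appendix A, has four steps.

1. At a point with small gradient, fixing the decided variables loses little.
2. If few variables are decided and the current frustration is at most $\epsilon^2$, then $\Phi$ has negative curvature on average along explicit vector fields.
3. At the output of a run, the gradient is small and the curvature along these fields is almost nonnegative in expectation.
4. Hence, with high probability, $\epsilon$ is doubled only when the frustration requires it, and the losses sum geometrically.

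Definition 1 charges a factor its full weight even if it is almost supermodular. For factors of bounded order this can be avoided. Let
$$\operatorname{dist}(\theta)=\min_\prec\sum_{\alpha\in F}\min\{\|\theta_\alpha-\theta'\|_\infty:\ \theta'\text{ is }\prec\text{-supermodular}\}.$$

**Corollary 1.** *Suppose each factor has at most $k$ variables. Without knowledge of the ordering, each factor can be split into unary terms and at most $r^k$ factors so that Algorithm 1 achieves*
$$\theta(\hat g)\ge\mathrm{MAP}(\theta)-C_{r,k}\big(\epsilon_0W+\sqrt{W\operatorname{dist}(\theta)}\big)$$
*with probability at least $1-\delta$.*

**Remark (optimality).** Fix $\eta\in(0,\frac12)$ and a small $\zeta>0$. By [12], it is Unique-Games-hard to distinguish weighted graphs with a cut of relative weight at least $1-\eta-\zeta$ from those with no cut above $1-\frac1\pi\arccos(1-2\eta)+\zeta$. Since $\arccos(1-2\eta)\ge2\sqrt\eta$, an error of $o(\sqrt\eta)W$ in (ii) would distinguish them for small $\eta$. On every Max-Cut instance the uniform variable marginals are LP-optimal, so this is also a setting where the LP solution need carry no information.

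## 7 Conclusions

With noise and variable fixing, the perturbed ADMM for LS-LP terminates in polynomially many iterations, and its error has the optimal order in the frustration. The theorem concerns the modified algorithm, whose fixing steps are a form of rounding. The constants are far too large for practical use, and we report no experiments. It remains open whether the same bound holds without fixing, and what the best dependence on $r$ is.

## Appendix A. Convergence Analysis

Fix an ordering that attains the minimum in Definition 1, and number the states of each variable accordingly. This ordering is used only in the analysis. Call a factor *bad* if it comes from an original factor that is not supermodular, and *good* otherwise.

Sections A.1–A.5 concern one stage, with normalized weights and $\beta=K\epsilon\le1$. Put
$$b=\sum_{\alpha\text{ bad}}|\mathcal N_\alpha|w_\alpha\le\min\{1,\eta W/D\}. \tag{3}$$

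### A.1 Properties

For distributions $p=(p_i)_{i\in\mathcal N_\alpha}$, define
$$\ell_\alpha(p)=\min\{c_\alpha^\top\mu:\ \mu\in\Delta_\alpha,\ M_{i\alpha}\mu=p_i\text{ for all }i\in\mathcal N_\alpha\}.$$
The function $\ell=\sum_\alpha\ell_\alpha$ is convex and piecewise linear on $\Delta$. Its minimum is the LP cost, which is at most the optimal cost $\mathrm{OPT}$ of the current problem. By (1), $\Phi_L\le\ell$ on $\Delta$.

**Lemma 2.** *The function $\Phi_L$ is convex, and $\nabla\Phi$ is $(2/\epsilon)$-Lipschitz. For every $x\in\mathcal H$:*

*(a) $\Phi(x)\ge\|x-\bar x\|^2$.*

*(b) $\sum_{i\in\mathcal N_\alpha}|p_{i\alpha}-\bar x_i|^2\le|\mathcal N_\alpha|\,r\epsilon^2$ for every $\alpha$, and $\ell(\bar x)\le\Phi_L(x)+r\epsilon/8$.*

*(c) $\|x-\bar x\|\le\epsilon\|\nabla\Phi_L(x)\|$ and $\|\nabla\Phi_L(x)\|\le2(\|\nabla\Phi(x)\|+\beta)$.*

*Proof.* Each $\varphi_\alpha$ is a Moreau envelope of $\ell_\alpha$. Hence $\Phi_L$ is convex and $\Phi_L-\|\cdot\|^2/(2\epsilon)$ is concave, so $\nabla\Phi_L$ is $(1/\epsilon)$-Lipschitz. For a tangent vector $v$,
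$$\nabla^2\Phi_S(x)[v,v]=\beta\Big[\Big(1-\frac1{\|x\|}\Big)\|v\|^2+\frac{\langle x,v\rangle^2}{\|x\|^3}\Big]. \tag{4}$$
This Hessian has norm at most $\beta\sqrt r\le1/\epsilon$, which proves the first assertion.

(a) The projection satisfies $(x_i-\bar x_i)^\top(\bar x_i-p_{i\alpha})\ge0$. Thus
$$|x_i-p_{i\alpha}|^2\ge|x_i-\bar x_i|^2+|\bar x_i-p_{i\alpha}|^2. \tag{5}$$
As costs are nonnegative, $\Phi(x)\ge\|x-\bar x\|^2/(2\epsilon)\ge\|x-\bar x\|^2$.

(b) Put $t_i=|p_{i\alpha}-\bar x_i|$ and $p=(p_{i\alpha})_i$. The total variation distance between $p_{i\alpha}$ and $\bar x_i$ is at most $\sqrt r\,t_i/2$. Draw a joint state that is optimally distributed for $\ell_\alpha(p)$, and modify each coordinate by a maximal coupling so that it has law $\bar x_i$. This gives
$$\ell_\alpha(\bar x)-\ell_\alpha(p)\le\frac{w_\alpha\sqrt r}2\sum_it_i . \tag{6}$$
Comparing $p$ with $\bar x$ in (1) and using (5), the left side is at least $\frac{w_\alpha}{2\epsilon}\sum_it_i^2$. The first claim follows by Cauchy–Schwarz. For the second, insert $\sqrt r\,t_i/2\le t_i^2/(2\epsilon)+r\epsilon/8$ in (6), apply (5), and sum over $\alpha$.

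(c) We have
$$\langle\nabla\Phi_L(x),x-\bar x\rangle=\sum_{(i,\alpha)}\frac{w_\alpha}\epsilon(x_i-p_{i\alpha})^\top(x_i-\bar x_i)\ge\frac{\|x-\bar x\|^2}\epsilon ,$$
which gives the first claim. Consequently
$$\|\nabla\Phi_S(x)\|\le\beta(1+\|x-\bar x\|)\le\beta+\tfrac12\|\nabla\Phi_L(x)\|,$$
which gives the second. $\square$

For a distribution $p$ on the ordered states of one variable, let
$$I_a(p)=\Big[\sum_{a'<a}p(a'),\ \sum_{a'\le a}p(a')\Big).$$
Write $q(p,U)=a$ when $U\in I_a(p)$. Let $U$ be uniform on $[0,1)$. The next fact is classical; see [17].

**Lemma 3.** *For a good factor, $\ell_\alpha(p)=\mathbb E\,c_\alpha\big((q(p_i,U))_{i\in\mathcal N_\alpha}\big)$.*

*Proof.* Among the minimizers defining $\ell_\alpha(p)$, choose one that maximizes $\mathbb E(\sum_ig_i)^2$. Suppose its support contains incomparable states $g,g'$. Moving equal mass from them to $g\wedge g'$ and $g\vee g'$ preserves the marginals and does not increase the cost. It strictly increases $\mathbb E(\sum_ig_i)^2$, a contradiction.

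The support is therefore a chain. The only distribution on a chain with marginals $p_i$ is the law of $(q(p_i,U))_i$. $\square$

### A.2 Loss from Fixing

**Lemma 4.** *If $\|\nabla\Phi(x)\|\le\beta$, then $\ell(\bar x)\le\min_\Delta\ell+9\beta$. Moreover, fixing all decided variables increases the optimal cost by at most $90\beta+10b$.*

*Proof.* By Lemma 2(c), $\|\nabla\Phi_L(x)\|\le4\beta$ and $\|x-\bar x\|\le\frac12$. The diameter of $\Delta$ is at most $\sqrt2$. Convexity gives
$$\Phi_L(x)\le\min_\Delta\ell+4\beta(\sqrt2+\tfrac12)\le\min_\Delta\ell+8\beta .$$
Lemma 2(b) now yields the first claim.

Consider the labeling $g(U)=(q(\bar x_i,U))_i$. By Lemma 3, its expected cost is at most $\ell(\bar x)+b\le\mathrm{OPT}+9\beta+b$. Its cost is never below $\mathrm{OPT}$. Hence some $U\in(0.45,0.55)$ gives cost at most $\mathrm{OPT}+10(9\beta+b)$.

If $\bar x_i(a)\ge0.55$, then $I_a(\bar x_i)$ contains $(0.45,0.55)$. So this labeling agrees with every state being fixed. $\square$

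### A.3 Negative Curvature

Let $m=100r$ and $\Lambda=mr=100r^2$. Split $[0,1)$ into equal intervals $J_1,\dots,J_m$. Let $P^j(p)$ be the law of $q(p,U)$ given $U\in J_j$, and set
$$Y^j(p)=P^j(p)-p .$$
The entries of $Y^j(p)$ sum to zero, and $|Y^j(p)|^2\le2$.

The $a$-th entry of $Y^j(p)$ is the integral over $I_a(p)$ of $m\mathbf 1_{J_j}-1$, a function bounded by $m$ in absolute value. Replacing $p$ by $p'$ moves each endpoint of $I_a$ by at most $\sqrt r|p-p'|/2$. Each entry thus changes by at most $m\sqrt r|p-p'|$, so $Y^j$ is $\Lambda$-Lipschitz.

Define a tangent vector field on $\mathcal H$ by $Y^j(x)=(Y^j(\bar x_i))_i$. It is $\Lambda$-Lipschitz and satisfies $\|Y^j\|^2\le2$.

**Lemma 5.** *At every $x\in\mathcal H$ where $\nabla\Phi$ is differentiable,*
$$\frac1m\sum_{j=1}^m\nabla^2\Phi(x)[Y^j,Y^j]\le r\Lambda^2\epsilon+\frac{2b}\epsilon+\beta\Big(12r\|x-\bar x\|-\frac1{20}+r^2\operatorname{dec}(x)\Big).$$

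*Proof.* **Factor terms.** Fix $j$ and put $v=Y^j(x)$. Let $\alpha$ be good. For $|t|\le1/m$, let $\mu^t$ be the law of $(q(p_{i\alpha},U))_i$ when $U$ has density $1+t(m\mathbf 1_{J_j}-1)$.

The distribution $\mu^t$ is affine in $t$ and has marginals $p_{i\alpha}+tY^j(p_{i\alpha})$. By Lemma 3, $\mu^0$ is optimal in (1). Use $\mu^{\pm t}$ as a candidate at $x\pm tv$. The terms linear in $t$ cancel, and Lemma 2(b) gives
$$\begin{aligned}\varphi_\alpha(x+tv)+\varphi_\alpha(x-tv)-2\varphi_\alpha(x)&\le\frac{w_\alpha t^2}\epsilon\sum_{i\in\mathcal N_\alpha}|Y^j(\bar x_i)-Y^j(p_{i\alpha})|^2\\&\le t^2|\mathcal N_\alpha|w_\alpha\,r\Lambda^2\epsilon .\end{aligned}$$
For a bad factor, keep the minimizer unchanged. Its second difference is at most $2t^2|\mathcal N_\alpha|w_\alpha/\epsilon$. Summing, dividing by $t^2$ and letting $t\to0$, we obtain
$$\nabla^2\Phi_L(x)[v,v]\le r\Lambda^2\epsilon+2b/\epsilon . \tag{7}$$

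**Sphere term.** Put $s=\|\bar x\|^2\in[1/r,1]$. The distributions $P^j(\bar x_i)$ average to $\bar x_i$, and all but at most $r-1$ of them are point masses. Therefore
$$\frac1m\sum_j\|Y^j\|^2\ge0.99-s . \tag{8}$$
Let $X=\sum_id_i\,\bar x_i(q(\bar x_i,U))$. Then $\mathbb EX=s$ and $\langle\bar x,Y^j\rangle=\mathbb E[X\mid U\in J_j]-s$. Two applications of Jensen's inequality give
$$\frac1m\sum_j\langle\bar x,Y^j\rangle^2\le\mathbb EX^2-s^2\le\sum_id_i\sum_a\bar x_i(a)^3-s^2\le0.55s+\operatorname{dec}(x)-s^2 . \tag{9}$$
Insert (8) and (9) in (4), evaluated at $\bar x$. The coefficient $1-s^{-1/2}$ is nonpositive, so
$$\begin{aligned}\frac1{\beta m}\sum_j\nabla^2\Phi_S(\bar x)[Y^j,Y^j]&\le\frac{0.55-s-(1-\sqrt s)(0.99-s)}{\sqrt s}+\frac{\operatorname{dec}(x)}{s^{3/2}}\\&\le\frac{0.56-(1-\sqrt s+s^{3/2})}{\sqrt s}+r^2\operatorname{dec}(x)\\&\le-\frac1{20}+r^2\operatorname{dec}(x).\end{aligned}$$
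The last step uses $s\le1$ and $1-\sqrt s+s^{3/2}\ge1-\frac2{3\sqrt3}>0.61$.

For fixed $v$ with $\|v\|^2\le2$, the bracket in (4) has $x$-gradient of norm at most $6\|v\|^2/\|x\|^2\le12r$ on $\mathcal H$. Passing from $\bar x$ to $x$ therefore adds at most $12r\beta\|x-\bar x\|$. Together with (7), this proves the lemma. $\square$

### A.4 Second-Order Stationarity of a Run

**Lemma 6.** *The output $x$ of a run satisfies*
$$\mathbb E\|\nabla\Phi(x)\|^2\le5\epsilon^2,\qquad \mathbb E\,\nabla^2\Phi(x)[Y^j,Y^j]\ge-\Lambda^2\epsilon\quad(1\le j\le m).$$

The law of $x$ is absolutely continuous, so the Hessian exists almost surely by Rademacher's theorem.

*Proof.* **Step 1: the initial entropy.** Let $d=\dim\mathcal H\le n$ and $\pi\propto e^{-\Phi/T}$. Lemma 2(a) gives $\Phi(x)\ge\frac12\|x-u\|^2-2$. Hence the normalizing constant of $\pi$ is at most $e^{2/T}$ times that of the initial Gaussian law $\nu_0$. Also
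$$\mathbb E_{\nu_0}\Phi\le\Phi(u)+nT/\epsilon\le1+\beta/2+nT/\epsilon\le2 .$$
It follows that $\mathrm{KL}(\nu_0\|\pi)\le(\mathbb E_{\nu_0}\Phi+2)/T\le4/T$.

**Step 2: an integral inequality.** A run is the process of Lemma 1 at a uniformly random time, with $\Psi=\Phi/T$, $L=2/(\epsilon T)$ and $\tau=\gamma T<1/(6L)$. The right side of that lemma is at most
$$\frac8{N\gamma T^2}+\frac{32n\gamma}{\epsilon^2T}\le\frac\epsilon T .$$
Suppose first that $\Phi$ is $C^2$. For a smooth, compactly supported tangent field $Z$, integration by parts gives
$$\mathbb E_{\nu_t}\big[\langle Z,\nabla\Psi\rangle-\operatorname{div}Z\big]=\mathbb E_{\nu_t}\langle Z,\nabla\ln(\nu_t/\pi)\rangle .$$
Averaging over time and applying Cauchy–Schwarz yields
$$\mathbb E\langle Z,\nabla\Phi\rangle-T\,\mathbb E\operatorname{div}Z\le\sqrt{\epsilon T\,\mathbb E\|Z\|^2}. \tag{10}$$

In general, convolve $\Phi$ with a centered Gaussian whose variance tends to zero. The Lipschitz constant of the gradient is preserved, and both the function and its gradient converge uniformly. The initial relative entropies converge, as do the outputs of runs driven by the same randomness. So (10) holds for $\Phi$ itself.

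The output has a density and a finite second moment. By mollification, truncation and dominated convergence, (10) extends to every locally Lipschitz $Z$ such that $Z$ and its derivative grow at most linearly.

**Step 3: the gradient.** Take $Z=\nabla\Phi$, as in [18]. Since $\operatorname{div}Z\le2n/\epsilon$, inequality (10) gives
$$\mathbb E\|\nabla\Phi\|^2\le\frac{2nT}\epsilon+\frac{\epsilon T}2+\frac12\mathbb E\|\nabla\Phi\|^2 .$$
Hence $\mathbb E\|\nabla\Phi\|^2\le4nT/\epsilon+\epsilon T\le5\epsilon^2$.

**Step 4: the curvature.** Write $Y=Y^j$, $\psi=\langle Y,\nabla\Phi\rangle$ and $\sigma=(\mathbb E\psi^2)^{1/2}$. Take $Z=\psi Y$. If $Y'$ denotes the Jacobian of $Y$, then almost everywhere
$$\operatorname{div}Z=\nabla^2\Phi[Y,Y]+\langle Y'Y,\nabla\Phi\rangle+\psi\operatorname{div}Y .$$
We have $\|Y'Y\|\le\sqrt2\Lambda$, $|\operatorname{div}Y|\le n\Lambda$ and $\mathbb E\|Z\|^2\le2\sigma^2$. By (10) and Step 3,
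$$\begin{aligned}T\,\mathbb E\,\nabla^2\Phi[Y,Y]&\ge\sigma^2-\sigma\big(\sqrt{2\epsilon T}+Tn\Lambda\big)-\sqrt{10}\,T\Lambda\epsilon\\&\ge-\epsilon T-\tfrac12T^2n^2\Lambda^2-\sqrt{10}\,T\Lambda\epsilon .\end{aligned}$$
Divide by $T$, and use $Tn^2=\epsilon^3$ and $\Lambda\ge400$. $\square$

### A.5 Progress of a Stage

**Lemma 7.** *If $b\le\epsilon^2$, then each run is accepted with probability at least $\omega$.*

*Proof.* Lemmas 2(c) and 6 give $\mathbb E\|x-\bar x\|\le2\epsilon(\sqrt5\epsilon+\beta)\le4\epsilon$. Take expectations in Lemma 5 and apply Lemma 6. Since $\beta\le1$,
$$\beta\Big(\frac1{20}-r^2\,\mathbb E\operatorname{dec}(x)\Big)\le(r\Lambda^2+\Lambda^2+2+48r)\epsilon\le2r\Lambda^2\epsilon=\frac\beta{50}.$$
Thus $\mathbb E\operatorname{dec}(x)\ge3\omega$. As $\operatorname{dec}(x)\le1$, we have $\operatorname{dec}(x)\ge\omega$ with probability at least $2\omega$. By Markov's inequality, $\|\nabla\Phi(x)\|>\beta$ has probability at most $5/K^2\le\omega$. $\square$

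### A.6 Proof of Theorem 1

(i) A stage that fixes variables multiplies $D$ by at most $1-\omega$. There are at most $1+\omega^{-1}\ln(1/\epsilon_0)$ such stages, and at most $\log_2(1/\epsilon_0)$ stages that double $\epsilon$. The total is at most $n_{\rm st}$.

Each stage takes at most $Q(N+1)$ iterations, and $\epsilon\ge\epsilon_0$. This gives the iteration bound. The output is a labeling, hence a KKT point by Proposition 1(a).

(ii) Conditionally on the past, a stage with $b\le\epsilon^2$ has no accepted run with probability at most $(1-\omega)^Q\le\delta/n_{\rm st}$. With probability at least $1-\delta$ this never happens. We work on that event.

By (3), $\epsilon$ is then doubled only when $\epsilon^2<\eta W/D$. Since $D$ never increases, at all times
$$\epsilon D\le\epsilon_0D+2\sqrt{\eta WD}. \tag{11}$$
Inequality (3) also gives $bD\le\sqrt{\eta WD}$. By Lemma 4, a fixing stage of volume $D$ increases the optimal cost, in the original units, by at most
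$$D(90K\epsilon+10b)\le90K\epsilon_0D+181K\sqrt{\eta WD}.$$
Over all fixing stages, $\sum D\le D_0/\omega$ and $\sum\sqrt D\le2\sqrt{D_0}/\omega$.

The last step of the algorithm loses at most the final volume $D$. At that point either $D\le\epsilon_0D_0$, or $K\epsilon>1$ and so $D\le K\epsilon D$. By (11), in both cases
$$D\le K\epsilon_0D_0+2K\sqrt{\eta WD_0}.$$
Preprocessing loses nothing, and $D_0\le2W$. The total loss is therefore at most
$$\frac K\omega\Big(91\epsilon_0D_0+364\sqrt{\eta WD_0}\Big)\le\frac{600K}\omega(\epsilon_0+\sqrt\eta)W=6\cdot10^{10}\,r^7(\epsilon_0+\sqrt\eta)W .$$

(iii) Let $g^*$ be the MAP labeling. It survives preprocessing, and if no variable remains free we are done. Otherwise it is the unique minimizer of $\ell$ on $\Delta$ in the first stage.

By compactness and Lemma 4, for small $\epsilon_0$ the condition $\|\nabla\Phi(x)\|\le\beta$ forces $\bar x_i(g_i^*)\ge0.55$ for all $i$. A run satisfying this condition is accepted, and every accepted run fixes all variables at $g^*$. By Lemma 6, each run satisfies it with probability at least $1-5/K^2\ge\omega$. The first stage thus fails with probability at most $\delta$. $\square$

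### A.7 Proof of Corollary 1

We use a sign-preserving decomposition in the sense of Rockafellar [19]. For a potential table $t$, let $\Gamma t$ list all mixed differences
$$t(a,c,g)+t(a',c',g)-t(a,c',g)-t(a',c,g).$$
Here $a\ne a'$ and $c\ne c'$ are states of two variables, and $g$ gives the states of the others. The kernel of $\Gamma$ consists of the sums of unary functions. A table is $\prec$-supermodular exactly when the entries with $a\prec a'$ and $c\prec c'$ are nonnegative [20]. Call these entries *ordered*.

For each table shape, fix a complement of $\ker\Gamma$. Within it, consider the tables $t$ such that each entry of $\Gamma t$ is zero or has the sign of the same entry of $\Gamma\theta_\alpha$. They form a pointed polyhedral cone. By Carathéodory's theorem, $\theta_\alpha$ is a sum of unary terms and at most $r^k$ tables $t_l$ on extreme rays of this cone. These tables are the new factors.

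For given $r$ and $k$, only finitely many such rays exist. So there is $C_1=C_1(r,k)$ such that the weight of $t_l$ is at most $C_1$ times the absolute value of any nonzero entry of $\Gamma t_l$. There is no cancellation in $\Gamma\theta_\alpha=\sum_l\Gamma t_l$. The total weight of the new factors is therefore at most $C_1\|\Gamma\theta_\alpha\|_1=O_{r,k}(w_\alpha)$.

Now fix any ordering. Each $t_l$ that is not supermodular has a negative ordered entry. The total weight of these tables is thus at most $C_1$ times the sum of the negative parts of the ordered entries of $\Gamma\theta_\alpha$. Each such negative part is at most $4\|\theta_\alpha-\theta'\|_\infty$ for every supermodular $\theta'$.

The new model consequently has $W'=O_{r,k}(W)$ and $\eta'W'=O_{r,k}(\operatorname{dist}(\theta))$. It gives every labeling the same value as before, so Theorem 1(ii) proves the claim. $\square$
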